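# A short proof of Nesterov acceleration for strongly convex-strongly concave bilinear saddle point problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** He and Fang proved that a Nesterov-type primal-dual gradient algorithm for $\min_x\max_y F(x)+\langle Ax,y\rangle-G(y)$ converges at the rate $\mathcal O((1-\theta)^k)$, where $\theta=\min\{\sqrt{\mu_F/L_F},\sqrt{\mu_G/L_G}\}$ for the largest admissible step sizes. We give a simpler proof, valid for all admissible step sizes and with a slightly smaller constant. In suitable coordinates, an iteration multiplies position and velocity by $1-\theta$ and then takes an undamped inertial step in a convex potential. The multiplication contracts the mechanical energy by convexity. The undamped step does not increase it, by a two-line computation that contains no parameter. The same decomposition proves the continuous-time theorem.

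## 1 Introduction

This note concerns the saddle point problem

$$\min_{x\in\mathbb R^n}\max_{y\in\mathbb R^m}\ \mathcal L(x,y)=F(x)+\langle Ax,y\rangle-G(y),\qquad A\in\mathbb R^{m\times n}.\tag{1}$$

Policy evaluation and regularized empirical risk minimization both lead to problems of this form. In discrete time we work under the following hypothesis.

**Assumption 1.** The functions $F$ and $G$ are strongly convex with moduli $\mu_F,\mu_G>0$, and their gradients are Lipschitz continuous with constants $L_F,L_G$.

Fix $0<r\le 1/L_F$ and $0<s\le 1/L_G$, and let $\theta=\min\{\sqrt{\mu_Fr},\sqrt{\mu_Gs}\}\in(0,1]$. He and Fang (2025) extended the accelerated method of Nesterov (2004) to (1). Starting from $(x_1,y_1)=(x_0,y_0)$, their iterates satisfy

$$\begin{cases}
(\bar x_k,\bar y_k)=(x_k,y_k)+\frac{1-\theta}{1+\theta}\big[(x_k,y_k)-(x_{k-1},y_{k-1})\big],\\[2pt]
x_{k+1}=\bar x_k-r\big(\nabla F(\bar x_k)+A^T(y_k+\frac1\theta(y_{k+1}-y_k))\big),\\[2pt]
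y_{k+1}=\bar y_k-s\big(\nabla G(\bar y_k)-A(x_k+\frac1\theta(x_{k+1}-x_k))\big).
\end{cases}\tag{2}$$

Eliminating $y_{k+1}$ leaves a linear system with the positive definite matrix $\mathbf I_n+\frac{rs}{\theta^2}A^TA$, and their Algorithm 1 is (2) solved in this way. Their main theorem bounds the primal-dual gap and the squared distance to the solution by explicit multiples of $(1-\theta)^{k-1}$.

Their proof, the only one we know for (2), follows the usual energy analysis of Nesterov's method; see Bansal and Gupta (2019) and Liu (2025) for short analyses without coupling. A three-point inequality with strong convexity terms is written at two comparison points and averaged. A squared norm is then rearranged to produce a multiple of $\|\bar x_k-x^*\|^2$ that strong convexity can absorb. This is done for each variable, and the bilinear terms are carried along until they cancel.

Earlier, Chen and Wei (2023) wrote (1) as an equation for a gradient plus a skew-symmetric operator. For a different implicit-explicit scheme they obtained the coupling-free contraction factor $(1+\theta)^{-1}$, with $\theta$ as in the abstract. We borrow their formulation. On its own, it merges the two halves of the above proof but leaves the calculation within each half unchanged. Zhang, Xiao and He (2026) treat a merely convex $G$, again with a different algorithm.

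We also borrow the idea of subtracting the quadratic from the objective, developed by Zhou, So and Cheng (2020). Lemma 1 below is, without its skew term, the familiar energy inequality for inertial gradient steps; see Beck and Teboulle (2009, Lemma 2.3) and Chambolle and Dossal (2015). Iterates dilated by $(1-\theta^2)^{-1}$, which we use in Lemma 2, also occur in Pokutta and Stellato (2026). Related explanations of uncoupled acceleration use a splitting into friction and gradient substeps (Mehra et al., 2026), or gradient descent on contracted copies of the objective (see Gasnikov et al., 2026, §4.5). To our knowledge, the factorization in (a) below has not been used to prove the rate.

**Main contributions.**

(a) **Discrete acceleration.** We show that (2) is exactly a homothety of ratio $1-\theta$ about the solution, followed by an undamped inertial step. The gradient therefore enters a single inequality, which has one comparison point and involves none of $\theta,r,s,\mu_F,\mu_G$. The rest of the contraction estimate is the definition of convexity. No term in $\|\bar x_k-x^*\|^2$ has to be produced or absorbed. We obtain the full theorem of He and Fang with a smaller constant, and we correct a misprint in their constant.

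(b) **Continuous-time acceleration.** The corresponding decomposition gives their exponential rate for the primal-dual dynamic.

**Notations.** Norms are Euclidean, and $\|z\|_M^2=\langle Mz,z\rangle$. For differentiable $f$, let $D_f(w,z)=f(w)-f(z)-\langle\nabla f(z),w-z\rangle$. If $f$ is $\mu$-strongly convex with $L$-Lipschitz gradient, then

$$\tfrac\mu2\|w-z\|^2\le D_f(w,z)\le\tfrac L2\|w-z\|^2.\tag{3}$$

The left inequality is the definition of strong convexity, and the right one is the descent lemma (Nesterov, 2004, Lemma 1.2.3). The unique saddle point $(x^*,y^*)$ of (1) satisfies $\nabla F(x^*)=-A^Ty^*$ and $\nabla G(y^*)=Ax^*$. Hence

$$\mathcal L(x,y^*)-\mathcal L(x^*,y)=D_F(x,x^*)+D_G(y,y^*)\ge\tfrac{\mu_F}2\|x-x^*\|^2+\tfrac{\mu_G}2\|y-y^*\|^2.\tag{4}$$

**Organization.** Section 2 proves the main theorem, Section 3 treats continuous time, and Section 4 contains closing comments.

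## 2 Nesterov accelerated primal-dual gradient algorithm

Let Assumption 1 hold, and put $\rho=1-\theta$ and $c=1-\theta^2$. We describe a point $(x,y)$ by the coordinates

$$z=\Big(\frac{x-x^*}{\sqrt r},\ \frac{y-y^*}{\sqrt s}\Big),$$

and write $z_k$ and $\bar z_k$ for the coordinates of $(x_k,y_k)$ and $(\bar x_k,\bar y_k)$. Define the gap, the shifted gap and the velocity by

$$\phi(z)=\mathcal L(x,y^*)-\mathcal L(x^*,y),\qquad \psi(z)=\phi(z)-\tfrac12\|\theta z\|^2,\qquad u_k=z_k-\rho z_{k-1}.$$

The numbers $\mu_Fr,\ L_Fr,\ \mu_Gs,\ L_Gs$ all lie in $[\theta^2,1]$. So (3) and (4) give

$$\psi(0)=0,\qquad\nabla\psi(0)=0,\qquad 0\le D_\psi(w,z)\le\tfrac c2\|w-z\|^2.\tag{5}$$

We now rewrite the algorithm. We have $\nabla\phi(z)=\big(\sqrt r(\nabla F(x)+A^Ty^*),\ \sqrt s(\nabla G(y)-Ax^*)\big)$. The coupling in (2) is evaluated at the point with coordinates $z_k+\frac1\theta(z_{k+1}-z_k)=u_{k+1}/\theta$. Thus (2) reads

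$$(1+\theta)\bar z_k=z_k+u_k,\qquad z_{k+1}=\bar z_k-\nabla\phi(\bar z_k)-Su_{k+1},\qquad S=\frac{\sqrt{rs}}{\theta}\begin{pmatrix}0&A^T\\-A&0\end{pmatrix}.$$

Since $c=\rho(1+\theta)$ and $z-\nabla\phi(z)=cz-\nabla\psi(z)$, it follows that

$$c\bar z_k=\rho z_k+\rho u_k,\qquad u_{k+1}=\rho u_k-\nabla\psi(\bar z_k)-Su_{k+1},\qquad z_{k+1}=\rho z_k+u_{k+1}.\tag{6}$$

The old state appears in (6) only as $(\rho z_k,\rho u_k)$. From that contracted state, the algorithm takes an undamped step of the following kind.

**Lemma 1.** *Let $V$ be differentiable with $0\le D_V(w,w')\le\frac12\|w-w'\|^2$ for all $w,w'$, and let $S^T=-S$. If*

$$u^+=u-\nabla V(z+u)-Su^+,\qquad z^+=z+u^+,$$

*then $V(z^+)+\frac12\|u^+\|^2\le V(z)+\frac12\|u\|^2$.*

**Proof.** Subtract $D_V(z,z+u)\ge0$ from $D_V(z^+,z+u)\le\frac12\|u^+-u\|^2$, and use $\langle Su^+,u^+\rangle=0$:

$$\begin{aligned}
V(z^+)-V(z)&\le\langle\nabla V(z+u),u^+\rangle+\tfrac12\|u^+-u\|^2\\
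&=\langle u-u^+,u^+\rangle+\tfrac12\|u^+-u\|^2=\tfrac12\|u\|^2-\tfrac12\|u^+\|^2.\qquad\square
\end{aligned}$$

**Lemma 2.** *The energy $\mathcal H_k=\phi(z_k)+\frac\rho2\|u_k\|^2$ satisfies $\mathcal H_{k+1}\le\rho\mathcal H_k$ for every $k\ge1$.*

**Proof.** Let $V(z)=c\,\psi(z/c)$. (If $c=0$, then $\psi=0$ by (5), and we take $V=0$.) By (5), $V$ satisfies the hypothesis of Lemma 1, and $\nabla V(c\bar z_k)=\nabla\psi(\bar z_k)$. So (6) is the step of Lemma 1 from $(\rho z_k,\rho u_k)$ to $(z_{k+1},u_{k+1})$.

As $\psi$ is convex and $\psi(0)=0$, we have $\psi(tz)\le t\psi(z)$ for $t\in[0,1]$. The choice $t=c$ gives $\psi\le V$, and the choice $t=1/(1+\theta)$ gives $V(\rho z)\le\rho\psi(z)$. Lemma 1 therefore yields

$$\psi(z_{k+1})+\tfrac12\|u_{k+1}\|^2\le\rho\,\psi(z_k)+\tfrac{\rho^2}2\|u_k\|^2.$$

Also, $\theta z_{k+1}=\rho(\theta z_k)+\theta u_{k+1}$ is a convex combination, so

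$$\tfrac12\|\theta z_{k+1}\|^2\le\tfrac\rho2\|\theta z_k\|^2+\tfrac\theta2\|u_{k+1}\|^2.$$

Add the two inequalities. $\square$

**Theorem 1.** *For every $k\ge1$, the iterates of (2) satisfy*

$$\mathcal L(x_k,y^*)-\mathcal L(x^*,y_k)\le\mathcal H_1(1-\theta)^{k-1},$$

$$\|x_k-x^*\|^2+\|y_k-y^*\|^2\le\frac{2\mathcal H_1}{\min\{\mu_F,\mu_G\}}(1-\theta)^{k-1},$$

*where*

$$\mathcal H_1=\mathcal L(x_1,y^*)-\mathcal L(x^*,y_1)+(1-\theta)\theta^2\Big(\frac{\|x_1-x^*\|^2}{2r}+\frac{\|y_1-y^*\|^2}{2s}\Big).$$

**Proof.** Lemma 2 gives $\phi(z_k)\le\mathcal H_k\le\rho^{k-1}\mathcal H_1$, and $u_1=\theta z_1$ because $z_0=z_1$. The second bound follows from the first and (4). $\square$

**Remark 1.** Theorem 1 of He and Fang (2025) consists of these two bounds with $\mathcal H_1$ replaced by the initial value of their energy. In our notation that value is $\mathcal E_1=\phi(z_1)+\frac{\theta^2}2\|z_1\|^2\ge\mathcal H_1$, so Theorem 1 contains their result.

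Their statement prints the quadratic part of $\mathcal E_1$ as $\frac1{2r}\|x_1\|^2+\frac1{2s}\|y_1\|^2$. If these norms are read as distances to the saddle point, that version also follows from Theorem 1. Read literally, it is a misprint. To see this, take $A=0$, $F(x)=\frac12(x-1)^2$, $G(y)=\frac12y^2$, $r=s=\frac14$ and $x_1=y_1=0$. Then $\theta=\frac12$ and $(x_2,y_2)=(\frac14,0)$. The gap at $k=2$ is $\frac9{32}$, while the printed bound is $\frac14$.

**Remark 2.** The factorization also shows why quadratic problems converge faster. Let $F$ and $G$ be quadratic and $\theta<1$. Then $V\ge0$ and $V(\rho z)=\rho^2V(z)$, so Lemma 1 gives $V(z_k)+\frac12\|u_k\|^2=\mathcal O(\rho^{2k})$. The last equation of (6) then gives $\|z_k\|=\mathcal O(k\rho^k)$. Hence the gap is $\mathcal O(k^2(1-\theta)^{2k})$ for every $A$. This order is attained in the example of Remark 1, where $\psi=0$ and $z_k=(1+(k-1)\theta)\rho^{k-1}z_1$.

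## 3 Continuous-time primal-dual dynamic

Global smoothness is not needed in continuous time.

**Assumption 2.** The functions $F$ and $G$ are strongly convex with moduli $\mu_F,\mu_G>0$ and have locally Lipschitz gradients.

Let $a=\min\{\sqrt{\mu_F},\sqrt{\mu_G}\}$. The dynamic of He and Fang (2025) is

$$\begin{cases}
\ddot x+2\sqrt{\mu_F}\,\dot x+\nabla F(x)+A^T(y+\dot y/a)=0,\\
\ddot y+2\sqrt{\mu_G}\,\dot y+\nabla G(y)-A(x+\dot x/a)=0.
\end{cases}\tag{7}$$

In this section $z=(x-x^*,y-y^*)$, and $\phi(z)$ is again the gap (4). Put $\Lambda=\operatorname{diag}(\sqrt{\mu_F}\,\mathbf I_n,\sqrt{\mu_G}\,\mathbf I_m)$ and $M=2\Lambda-a\mathbf I\succeq a\mathbf I$, and define

$$\psi(z)=\phi(z)-\tfrac a2\|z\|_M^2,\qquad u=\dot z+az,\qquad S=\frac1a\begin{pmatrix}0&A^T\\-A&0\end{pmatrix}.$$

The function $\phi(z)-\frac12\|\Lambda z\|^2$ is convex, and $\Lambda^2-aM=(\Lambda-a\mathbf I)^2\succeq0$. Hence $\psi$ is convex, with $\psi(0)=0$. System (7) reads $\ddot z+2\Lambda\dot z+\nabla\phi(z)+Su=0$, or equivalently

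$$\dot z=-az+u,\qquad\dot u=-Mu-\nabla\psi(z)-Su.\tag{8}$$

This vector field is the sum of the linear contraction $(-az,-Mu)$ and a field that conserves $\psi(z)+\frac12\|u\|^2$.

**Lemma 3.** *Under Assumption 2, the energy $\mathcal H=\phi(z)+\frac12\|u\|^2$ satisfies $\dot{\mathcal H}\le-a\mathcal H$ along every solution of (7).*

Up to a constant factor, $\mathcal H$ is the energy used by He and Fang.

**Proof.** Convexity gives $\langle\nabla\psi(z),z\rangle\ge\psi(z)$. By (8),

$$\tfrac{d}{dt}\big(\psi(z)+\tfrac12\|u\|^2\big)=-a\langle\nabla\psi(z),z\rangle-\|u\|_M^2\le-a\psi(z)-\|u\|_M^2,$$

$$\tfrac d{dt}\big(\tfrac a2\|z\|_M^2\big)=-a^2\|z\|_M^2+\langle aMz,u\rangle\le-\tfrac{a^2}2\|z\|_M^2+\tfrac12\|u\|_M^2.$$

Add these inequalities and use $M\succeq a\mathbf I$. $\square$

**Theorem 2.** *Under Assumption 2, system (7) has a unique solution on $[t_0,+\infty)$ for any initial position and velocity. Each of the quantities*

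$$\mathcal L(x(t),y^*)-\mathcal L(x^*,y(t)),\qquad\|x(t)-x^*\|^2+\|y(t)-y^*\|^2,\qquad\|\dot x(t)\|^2+\|\dot y(t)\|^2$$

*is $\mathcal O\big(e^{-\min\{\sqrt{\mu_F},\sqrt{\mu_G}\}t}\big)$.*

**Proof.** The vector field in (8) is locally Lipschitz, so there is a unique maximal solution. On its interval of existence, Lemma 3 gives $\mathcal H(t)\le\mathcal H(t_0)e^{-a(t-t_0)}$. By (4),

$$\tfrac{a^2}2\|z\|^2\le\phi(z)\le\mathcal H,\qquad\|\dot z\|^2\le2\|u\|^2+2a^2\|z\|^2\le4\mathcal H.$$

The state thus remains bounded, so the solution is global, and the three estimates follow. $\square$

## 4 Conclusion and perspective

The accelerated rate of (2) rests on two facts. A homothety about the solution contracts a convex energy that vanishes there, and an undamped inertial step does not increase that energy.

The coupling enters Lemma 1 only through $\langle Su^+,u^+\rangle\ge0$. Lemma 2 therefore remains true if $S$ in (6) is replaced by any monotone map vanishing at the origin, although each step then requires a nonlinear solve. The argument does rely on the implicit treatment of the coupling. We do not know whether methods that use only multiplications by $A$ and $A^T$ admit an equally simple factorization.

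## References

Bansal, N., and Gupta, A. (2019). Potential-function proofs for gradient methods. *Theory of Computing*, 15. arXiv:1712.04581.

Beck, A., and Teboulle, M. (2009). A fast iterative shrinkage-thresholding algorithm for linear inverse problems. *SIAM Journal on Imaging Sciences*, 2, 183–202.

Chambolle, A., and Dossal, C. (2015). On the convergence of the iterates of the "fast iterative shrinkage/thresholding algorithm". *Journal of Optimization Theory and Applications*, 166, 968–982.

Chen, L., and Wei, J. (2023). Accelerated gradient and skew-symmetric splitting methods for a class of monotone operator equations. arXiv:2303.09009.

Gasnikov, A. V., et al. (2026). How to look inside the black box: a survey of Yu. E. Nesterov's contributions. arXiv:2611.07114.

He, X., and Fang, Y.-P. (2025). Nesterov acceleration for strongly convex-strongly concave bilinear saddle point problems: discrete and continuous-time approaches. arXiv:2509.08258.

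Liu, J. (2025). A concise Lyapunov analysis of Nesterov's accelerated gradient method. arXiv:2502.17373.

Mehra, R., Parimi, M., Yerudkar, A., Wagh, S. R., and Singh, N. (2026). On the Nesterov's acceleration: a NAIM perspective. arXiv:2604.27798.

Nesterov, Y. (2004). *Introductory Lectures on Convex Optimization: A Basic Course*. Kluwer.

Pokutta, S., and Stellato, B. (2026). The exact worst-case asymptotic rate of Nesterov acceleration for strongly convex optimization. arXiv:2610.15125.

Zhang, Y.-X., Xiao, Y.-B., and He, X. (2026). Accelerated primal-dual dynamics and algorithms for strongly convex-concave bilinear saddle point problems. arXiv:2610.29723.

Zhou, K., So, A. M.-C., and Cheng, J. (2020). Boosting first-order methods by shifting objective: new schemes with faster worst-case rates. arXiv:2005.12061.
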